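# AVERAGING IN PLACE OF EXTRAPOLATION: GLOBAL CONVERGENCE OF FILTERED PRIMAL–DUAL ITERATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that polynomial filtering can replace extrapolation in the primal–dual hybrid gradient (PDHG) method. Without extrapolation, the PDHG map $T$ can fail to converge at every stepsize and need not be nonexpansive in any norm. Nevertheless, under the standard condition $\tau\sigma\|K\|^2\le1$, the filters $\alpha I+(1-\alpha)T^2$ and $\beta I+(1-\beta)T$ converge on every solvable convex problem, for all weights in $(0,1)$. We also determine two exact stepsize thresholds. For $\beta\ge\sqrt2-1$, the second filter converges on all such problems if and only if $\tau\sigma\|K\|^2<4/(1-\beta^2)$. For $d\ge2000$, all convex filters of degree at most $d$, other than powers of $T$, do so if and only if $\tau\sigma\|K\|^2<4\sin^2(\pi/d)$. The proofs combine subgradient inequalities along a Markov chain that records how the filter mixes its iterates. For optimal transport, with or without quadratic regularization, convergence is global and linear.

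## 1 INTRODUCTION

Phase-aware polynomial filtering (PAPF; Anonymous, 2027) replaces a fixed-point map $T$ by $\mathsf S_\alpha=\alpha I+(1-\alpha)T^2$. Its natural competitor is the relaxed Krasnosel'skii–Mann (KM) map $\mathsf R_\beta=\beta I+(1-\beta)T$. That paper proves global convergence when $T$ is firmly nonexpansive, and shows that the gain is then small. Its optimal transport (OT) speedups come from PDHG without extrapolation, which is not firmly nonexpansive, and its analysis of that map is local.

We ask what filtering does to this map *globally*. Averaged-operator theory cannot answer the question, because in general no norm makes $T$ nonexpansive. The answer is that the filter creates convergence, even on problems where $T$ itself circles forever.

**Related work.** Write $L=\sqrt{\tau\sigma}\|K\|$. The unfiltered iteration is the Arrow–Hurwicz method. It converges under strong convexity with a stepsize tied to the modulus (He et al., 2014), but not in general (He et al., 2022). For matrix games, Nan et al. (2026) prove an ergodic rate and give last-iterate counterexamples.

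The usual repair is extrapolation (Chambolle & Pock, 2011). The largest published convergence region for that method lies within $L^2<2$ and shrinks to zero with the extrapolation parameter (Banert et al., 2023; Upadhyaya, 2026). Other repairs add a correction involving $K$ (He & Yuan, 2012) or place a convex combination inside the update (Chang & Yang, 2021), with variants allowing $L^2<4$ (Chang et al., 2025). Our filters treat $T$ as a black box, and their stepsize range does not shrink with the mixing weight.

PAPF is also two-step Lookahead (Zhang et al., 2019). Pethick et al. (2023) analyze Lookahead globally for other base maps, including extragradient and simultaneous gradient steps.

Our multipliers are of Zames–Falb type (Zames & Falb, 1968; Willems & Brockett, 1968), a tool brought to optimization by Lessard et al. (2016). We use the standard shift model of a contraction (Sz.-Nagy & Foias, 1970) and a high-pass kernel in the spirit of Donoho & Logan (1992). The cycle in Proposition 3 follows the roots-of-unity idea of Goujaud et al. (2023).

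### 1.1 Contributions

1. **Global convergence at the standard stepsizes.** PAPF and relaxed KM converge for $L\le1$ and every weight, with no smoothness or strong convexity (Theorem 1).
2. **Filters of any degree.** Up to $L$ of order $d^{-1/2}$, the only obstruction for a filter of degree $d$ is a linear resonance. This gives the exact threshold $2\sin(\pi/d)$ for large $d$ (Theorem 2).
3. **An exact threshold for relaxed KM.** For $\beta\ge\sqrt2-1$ the condition is $L^2<4/(1-\beta^2)$ (Theorem 3). For small weights the spectral prediction is false (Proposition 3).
4. **Optimal transport.** Convergence is linear from every start, even when the duals are not unique (Corollary 1).

## 2 PRELIMINARIES AND THE FILTERED ITERATION

Let $f,g$ be proper closed convex functions on real Hilbert spaces, and let $K$ be bounded and linear. We assume that
$$\min_x\max_y\ f(x)+\langle Kx,y\rangle-g(y)$$
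has a nonempty set $Z^\star$ of saddle points. The no-extrapolation map $T(x,y)=(x^+,y^+)$ is
$$y^+=\operatorname{prox}_{\sigma g}(y+\sigma Kx),\qquad x^+=\operatorname{prox}_{\tau f}(x-\tau K^*y^+).$$
Its fixed points are $Z^\star$. After rescaling the variables we may take $\tau=\sigma=1$, and all norms refer to this scaling. Then $T$ is Lipschitz, with a constant depending only on $\|K\|$, and
$$A^*z-A\,Tz\in\partial f(x^+)\times\partial g(y^+),\qquad A=\begin{pmatrix}I&K^*\\0&I\end{pmatrix}.\tag{1}$$

**Filters.** A *filter of degree $d$* is a probability vector $(p_0,\dots,p_d)$ with $0<p_d<1$. Its *period* is $\nu=\gcd\{d-k:p_k>0\}$, and its iteration is
$$z^{n+1}=\sum_{k=0}^dp_k\,z^n_k,\qquad z^n_k=T^kz^n,\qquad r_n=\|Tz^n-z^n\|.$$
The filter is *safe at level* $L>0$ if $z^n$ converges weakly to a saddle point, from every start, on every problem with $\sqrt{\tau\sigma}\|K\|\le L$.

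**The bilinear test.** For $f=g=0$ on $\mathbb R$ and $K=L$, the map $T$ is linear with determinant $1$ and trace $2-L^2$. If $L=2\sin\varphi$, its eigenvalues are $e^{\pm2i\varphi}$. Thus no power of $T$ converges on this problem.

**Proposition 1** (No norm works). *Let $L=2\sin\varphi$ with $0<\varphi<\pi/2$ and $\pi/(2\varphi)\notin\mathbb Z$, for instance $L=0.99$. There is a quadratically regularized OT problem at level $L$ for which $T$ is not nonexpansive in any norm.*

## 3 GLOBAL CONVERGENCE ANALYSIS

### 3.1 When is a filter safe?

Index the outputs of $T$ by nodes $(n,k)\in\mathbb Z\times\{1,\dots,d\}$, with weights $m_k=p_k+\dots+p_d$. Sums over nodes, norms of arrays and adjoints all use these weights. For an array $\xi$, put $(U\xi)^n_k=\xi^{n+1}_k$ and
$$(W\xi)^n_k=\xi^n_{k-1}\quad(k\ge2),\qquad (W\xi)^n_1=\sum_{i\ge1}p_0^{i-1}\sum_{k=1}^dp_k\,\xi^{n-i}_k .$$
The operator $W$ expresses each input of $T$ through earlier outputs. It commutes with $U$, has nonnegative entries, and satisfies $W\mathbf 1=W^*\mathbf 1=\mathbf 1$. In particular it is a contraction on $\ell^2$.

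A *multiplier* is a positive multiple of $I-H$, where $H$ has nonnegative entries and $H\mathbf 1=H^*\mathbf 1=\eta\mathbf 1$ with $\eta<1$.

**Proposition 2** (Certificate). *Let $\Pi$ act by multipliers $\Pi_x,\Pi_y$ on the primal and dual parts of an array. Suppose that $\|K\|\le L$ and that, for some $\delta>0$,*
$$\langle(A-A^*W)\xi,\Pi\xi\rangle\ge\delta\|\xi-W\xi\|^2\qquad\text{for all }\xi\in\ell^2.\tag{2}$$
*Then $z^n$ converges weakly to a saddle point, and for every $z^\star\in Z^\star$,*
$$\sup_n\|z^n-z^\star\|^2+\sum_nr_n^2\le C\|z^0-z^\star\|^2,\tag{3}$$
*where $C$ depends only on $p,L,\Pi,\delta$.*

Every safety statement below is proved through (2), so it also yields (3). For $0<\varphi\le\pi/6$ define
$$E=e^{i\varphi}I-e^{-i\varphi}W,\qquad P(w)=1-\sum_{k\ge0}c_kw^k,$$
$$c_k=\frac4\pi\,\sin((2k+1)\varphi)\,\frac{\sin k\varphi}{k}\,\frac{\sin(k+1)\varphi}{k+1},$$
where $(\sin k\varphi)/k$ means $\varphi$ at $k=0$.

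**Lemma 1** (Scalar reduction). *The filter is safe at level $2\sin\varphi$ if some multiplier $\Pi$ and some $\delta>0$ satisfy $\operatorname{Re}\langle E\xi,\Pi\xi\rangle\ge\delta\|\xi-W\xi\|^2$ for all complex scalar arrays $\xi\in\ell^2$.*

**Lemma 2** (A coercive form). *If $\nu\varphi<\pi$, then for some $\delta>0$ and all such arrays,*
$$Q(\xi):=\operatorname{Re}\langle P(W)E\xi,\xi\rangle\ge\delta\|\xi-W\xi\|^2.$$

These lemmas suggest the choice $\Pi=P(W)^*$. However, the $c_k$ change sign, so this operator need not be a multiplier. The next two theorems repair the signs in different ways.

### 3.2 PAPF at the standard stepsizes

**Theorem 1** (Global convergence for every weight). *For all $\alpha,\beta\in(0,1)$, the filters $\mathsf S_\alpha$ and $\mathsf R_\beta$ are safe at level $1$.*

*Proof sketch (full proof in Appendix A).* Replace each wrongly signed term $W^{*k}$ of $P(W)^*$ by $-W^{k+1}$. This would cost nothing if $W$ were unitary. Its actual cost is a correlation between defect vectors of $W$, and the recurrence of the filter shows that $Q$ exceeds it.

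### 3.3 What higher degrees allow

**Theorem 2** (Resonance is the only obstruction). *Let $p$ have degree $d$ and period $\nu$. If $L\le1/200$ and $dL^2\le1/50$, then $p$ is safe at level $L$ if and only if $\nu\arcsin(L/2)<\pi$.*

*Consequently, for $d\ge2000$ and any $L>0$, all filters of degree at most $d$ are safe at level $L$ if and only if*
$$L<2\sin(\pi/d).$$
*The same threshold is exact for each individual Lookahead filter $\alpha I+(1-\alpha)T^d$, $\alpha\in(0,1)$.*

*Proof sketch.* If $\kappa$ commutes with $W$, then $P(W)^*(I-\kappa)^*(I-\kappa)$ produces the form $Q((I-\kappa)\xi)$. A comparison of Markov kernels gives a small $\kappa$ for which this product is a multiplier.

### 3.4 PAPF versus relaxed KM at large stepsizes

PAPF is never safe at level $2$. There the bilinear test has the eigenvalue $-1$, and $\mathsf S_\alpha$ fixes its eigenvector. Relaxed KM has no such ceiling.

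**Theorem 3** (Exact threshold for relaxed KM). *Let $\sqrt2-1\le\beta<1$. Then $\mathsf R_\beta$ is safe at level $L$ if and only if*
$$L^2<\frac4{1-\beta^2}.$$

Thus $(I+T)/2$ is safe exactly for $L^2<16/3$, and enough averaging makes any stepsizes safe. Some lower bound on $\beta$ is necessary.

**Proposition 3** (The spectrum does not always decide). *For each $L\in(\sqrt3,2)$ there is a problem at level $L$ whose unique saddle point is locally attracting for every $\mathsf S_\alpha$ and $\mathsf R_\beta$, but on which both have nonconvergent orbits for all sufficiently small weights.*

## 4 APPLICATION TO OPTIMAL TRANSPORT

**Corollary 1** (Global linear convergence). *Suppose the spaces are finite-dimensional and $f,g$ are piecewise linear-quadratic. In each safe case of Theorems 1–3, $z^n$ converges R-linearly from every start.*

For OT, $f(X)$ is a linear cost plus $\frac\varepsilon2\|X\|_F^2$ on $X\ge0$, and $g$ is linear. The experiments of Anonymous (2027) use $L=0.99$. Corollary 1 therefore covers their PAPF and relaxed KM iterations for every weight in $(0,1)$. This includes the instances with non-unique duals, to which their local analysis does not apply. The corollary also allows $\varepsilon=0$.

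## 5 CONCLUSION

Convex filters make no-extrapolation PDHG globally convergent, although the map lies outside averaged-operator theory. The bilinear test gives the exact threshold for relaxed KM with $\beta\ge\sqrt2-1$ and for deep Lookahead, but not for small weights at low degree.

**Limitations.** We do not determine the exact threshold of PAPF, which lies between $L=1$ and $L=2$. The constants $\sqrt2-1$ and $2000$ are not claimed to be optimal. The constant in (3) depends on the filter, and we claim no speedup over extrapolated PDHG. *Outlook:* it remains open whether a single level $L>0$ is safe for all filters of period one.

## A PROOFS OF MAIN RESULTS

**Proof of Proposition 1.** Take one source and one target: $K=1$, $\tau=\sigma=L$, $g(y)=y$, and $f(x)=\varepsilon x^2/2$ on $x\ge0$. Then $T$ is affine on two open half-planes. At $\varepsilon=0$ its two Jacobians are
$$G_1(x,y)=(x-L(y+Lx),\,y+Lx),\qquad G_0(x,y)=(0,\,y+Lx).$$
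Along the $G_1$-orbit of $(0,1)$ we have $y_0=y_1=1$ and $y_{k+1}=2\cos(2\varphi)y_k-y_{k-1}$. Hence $G_0G_1^k$ has the eigenvalue $\cos((2k+1)\varphi)/\cos\varphi$.

Choose $k$ with $|(2k+1)\varphi-\pi|<\varphi$. This eigenvalue has modulus greater than $1$, and that persists for small $\varepsilon>0$. Nonexpansiveness would force both Jacobians to have operator norm at most $1$. □

**Proof of Proposition 2.** Translate $z^\star$ to $0$ and absorb the resulting affine terms into $f,g$. Then $f,g\ge0$, $f(0)=g(0)=0$ and $T0=0$. Let $v^n_k=A^*z^n_{k-1}-Az^n_k$ be the subgradient in (1), and let $u^n_k$ be its primal part. Put
$$R_N=\max_{0\le n\le N}\|z^n\|,\qquad \Sigma_N=\sum_{n=0}^N\big(f(x^n_1)+r_n^2\big).$$

*Step 1 (an approximate energy).* For one step $z^+=Tz$, with subgradient $v$ and primal part $u$, we have $K^*y^+=x-x^+-u$. Therefore
$$0\le\langle v,z^+\rangle=\langle z-z^+,z^+\rangle+\|x^+-x\|^2+\langle u,x^+-x\rangle .$$
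The first term on the right is at most $\frac12\|z\|^2-\frac12\|z^+\|^2$.

Since $T$ is Lipschitz, the points $z^n_k,z^{n+1},z^{n+1}_1$ lie within $Cr_n$ of $z^n$. Hence $u^n_k$ and $u^{n+1}_1$ lie within $Cr_n$ of $u^n_1$. Sum the inequality over the first $k$ inner steps, average with weights $p_k$, and use convexity of the squared norm:
$$\tfrac12\|z^{n+1}\|^2\le\tfrac12\|z^n\|^2+\langle u^n_1,x^{n+1}-x^n\rangle+Cr_n^2 .$$
Let $\ell_n=f(x^n_1)+\langle u^n_1,x^n-x^n_1\rangle$. The subgradient inequality at $x^n_1$ gives
$$\ell_{n+1}-\ell_n\ge\langle u^n_1,x^{n+1}-x^n\rangle+\langle u^{n+1}_1-u^n_1,\,x^{n+1}-x^{n+1}_1\rangle,$$
and the last term is $O(r_n^2)$. Thus
$$\tfrac12\|z^{n+1}\|^2-\ell_{n+1}\le\tfrac12\|z^n\|^2-\ell_n+Cr_n^2,\qquad|\ell_n|\le f(x^n_1)+C\|z^n\|r_n.\tag{4}$$
Summation and Young's inequality give $R_N^2\le C(\|z^0\|^2+\Sigma_N)$.

*Step 2 (extending a finite trajectory).* Set $\xi^n_k=0$ for $n<0$ and $\xi^n_k=z^n_k$ for $0\le n\le N$. For $n>N$, define $\xi$ by requiring $\Pi\xi=0$ there.

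To justify this for the primal part $\xi_x$, write $\Pi_x=c(I-H)$. Iterate $\xi_x\mapsto H\xi_x$ on the nodes with $n>N$, starting from zero and keeping the other entries fixed. This is a strict contraction in $\ell^1$ and in $\ell^\infty$. The limit is therefore summable, with entries bounded by $CR_N$. Jensen's inequality and $f(0)=0$ give $f(H\xi_x)\le Hf(\xi_x)$, so $\sum f(\xi_x)$ stays bounded during the iteration. It is finite in the limit by lower semicontinuity and Fatou's lemma.

Consequently
$$\sum\big[f(\xi_x)-f(H\xi_x)\big]\ge(1-\eta)\sum f(\xi_x).$$
The bracket is nonpositive for $n<0$, zero for $n>N$, and at most $\langle u,\xi_x-H\xi_x\rangle$ otherwise. The same argument applies to $g$. Hence, for some $c'>0$,
$$\sum_{0\le n\le N,\ k}m_k\langle v^n_k,(\Pi\xi)^n_k\rangle\ge c'\sum_{n=0}^Nf(x^n_1).\tag{5}$$

*Step 3 (using the certificate).* Put $e^n_1=p_0^nz^0$ and $e^n_k=0$ for $k\ge2$. For $0\le n\le N$ we have $(W\xi)^n_k=z^n_{k-1}-e^n_k$, so $(A-A^*W)\xi=A^*e-v$ on these nodes. In (2), the first factor vanishes for $n<0$ and the second for $n>N$. With (5),
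$$\delta\|\xi-W\xi\|^2+c'\sum_{n=0}^Nf(x^n_1)\le C\|z^0\|R_N .$$
Since $r_n\le\|(\xi-W\xi)^n_1\|+p_0^n\|z^0\|$, we get $\Sigma_N\le C\|z^0\|R_N$. Step 1 now gives $R_N\le C\|z^0\|$ and $\Sigma_N\le C\|z^0\|^2$, which proves (3).

*Step 4 (convergence).* By (4), $\ell_n\to0$ and $\|z^n-z^\star\|$ converges. This holds for every $z^\star\in Z^\star$. By (1),
$$A^*(z^n-z^n_1)\in(\partial f\times\partial g+A-A^*)(z^n_1).$$
The operator on the right is maximally monotone with zero set $Z^\star$, and the left side tends to $0$. So every weak cluster point of $z^n$ lies in $Z^\star$. These are the two hypotheses of Opial's lemma (Opial, 1967), which gives weak convergence. □

**Proof of Lemma 1.** Let $\|K\|\le2\sin\varphi$, and let $S$ and $J$ be the symmetric and skew parts of $A$. On the complexified space put
$$G=\frac{S-i\cot\varphi\,J}{2\cos\varphi}.$$
The numerator is Hermitian, with identity diagonal blocks and off-diagonal blocks of norm $\|K\|/(2\sin\varphi)\le1$. Hence $G\succeq0$. Moreover $A=e^{i\varphi}G+e^{-i\varphi}\bar G$.

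The hypothesis extends coordinatewise to vector-valued arrays. For real $\xi$ it gives
$$\langle(A-A^*W)\xi,\Pi\xi\rangle=2\operatorname{Re}\langle EG^{1/2}\xi,\Pi G^{1/2}\xi\rangle\ge\frac{\delta}{\cos\varphi}\langle S(\xi-W\xi),\xi-W\xi\rangle .$$
Since $S\succeq I/2$, (2) holds. □

**Proof of Lemma 2.** Integrals with no stated range are over $[0,2\pi]$, against $d\omega/2\pi$.

*Step 1 (the symbol).* Let $\psi(\omega)=\sin\big((\varphi-|\omega/2-\varphi|)_+\big)$ on $[0,\pi]$, extended symmetrically about $\pi$. In its sine series on $[0,2\pi]$ only the terms $\sin((2k+1)\omega/2)$ occur, with coefficients
$$\frac8\pi\sin((2k+1)\varphi)\int_0^\varphi\sin(\varphi-t)\cos((2k+1)t)\,dt=c_k .$$
Put $F(w)=P(w)(e^{i\varphi}-e^{-i\varphi}w)$. At $w=e^{-i\omega}$ the second factor equals $2ie^{-i\omega/2}\sin(\omega/2+\varphi)$. Hence
$$B(\omega):=\operatorname{Re}F(e^{-i\omega})=2\sin(\omega/2+\varphi)\,\big(\sin(\omega/2)-\psi(\omega)\big).$$
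This function is positive on $(2\varphi,2\pi-2\varphi)$ and zero elsewhere.

*Step 2 (the defect sequence).* Extend arrays to $k\le0$ by $\xi^n_k=(W^{1-k}\xi)^n_1$. Then $(W^j\xi)^n_k=\xi^n_{k-j}$ and $\xi^{n+1}_{-j}=\sum_kp_k\xi^n_{k-j}$ for $j\ge0$. With $D=(I-W^*W)^{1/2}$, it follows that
$$UW^d=\sum_{k=0}^dp_kW^{d-k},\tag{6}$$
$$\|D\xi\|^2=\sum_n\Big(\sum_{k=0}^dp_k|\xi^n_k|^2-|\xi_0^{n+1}|^2\Big)=\sum_n\sum_{0\le k<l\le d}p_kp_l|\xi^n_k-\xi^n_l|^2.\tag{7}$$

The Fourier transform in $n$ turns $U$ into a scalar $\zeta$ and $W$ into a $d\times d$ contraction. By (6), an eigenvalue $w$ of modulus one satisfies $\zeta=\sum p_kw^{-k}$. This forces $w^\nu=1$, so it occurs for only finitely many $\zeta$. By dominated convergence, $W^j\xi\to0$.

Put $b_j=DW^j\xi$ and $\hat b(\omega)=\sum_{j\ge0}b_je^{ij\omega}$. Telescoping gives $\langle W^k\xi,\xi\rangle=\sum_j\langle b_{j+k},b_j\rangle$. By Parseval's identity,
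$$Q(\xi)=\int B\|\hat b\|^2,\qquad\int|1-e^{il\omega}|^2\|\hat b\|^2=\|\xi-W^l\xi\|^2+\sum_{j<l}\|b_j\|^2.\tag{8}$$

*Step 3 (coercivity).* By (6), $b_{j+d}=\sum_{k=1}^dV_kb_{j+d-k}$, where $V_k=p_k(U-p_0)^{-1}$ and $\sum\|V_k\|\le1$. Thus $q(\omega)=(I-\sum_kV_ke^{ik\omega})\hat b(\omega)$ is a polynomial in $e^{i\omega}$ of degree less than $d$. Its coefficients determine $b_0,\dots,b_{d-1}$ through a triangular system with identity diagonal. The Toeplitz matrix of $B$ of order $d$ is positive definite, so for some $c>0$,
$$4Q(\xi)\ge\int B\|q\|^2\ge c\sum_{j<d}\|b_j\|^2 .$$

Suppose $1\le l\le d$ and $p_{d-l}>0$. Applying (7) to $W^j\xi$ for $j<d$ gives $p_dp_{d-l}\|\xi-W^l\xi\|^2\le\sum_{j<d}\|b_j\|^2$. Summing over these $l$ and using (8),
$$\int\Big(B+\sum_l|1-e^{il\omega}|^2\Big)\|\hat b\|^2\le CQ(\xi).$$
The sum over $l$ vanishes only at multiples of $2\pi/\nu$, and has order $\omega^2$ at $0$. Since $\nu\varphi<\pi$, $B$ is positive at all the multiples in $(0,2\pi)$. So the bracket dominates a positive multiple of $|1-e^{i\omega}|^2$. Now apply (8) with $l=1$. □

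**Proof of Theorem 1.** Take $\varphi=\pi/6$, so that $\nu\varphi<\pi$ for both filters. Then $c_0=1/6$. For $k\ge1$,
$$c_k=\frac{\sqrt3}{\pi k(k+1)}\times\begin{cases}1,&k\equiv1,2\\-1,&k\equiv3,4\\0,&k\equiv5,0\end{cases}\pmod 6 .$$
Define
$$\Pi=P(W)^*-\sum_{c_k<0}|c_k|\,(W^{*k}+W^{k+1}).$$
This is $\frac56I$ minus a nonnegative combination of powers of $W$ and $W^*$, of total weight at most $\sqrt3/\pi<5/6$. It is therefore a multiplier.

Expanding $E$ and cancelling two conjugate terms gives
$$\operatorname{Re}\langle E\xi,(W^{*k}+W^{k+1})\xi\rangle=\operatorname{Re}e^{i\varphi}\big(\langle W^k\xi,\xi\rangle-\langle W^{k+1}\xi,W\xi\rangle\big)=\operatorname{Re}e^{i\varphi}\langle b_k,b_0\rangle .$$
Hence $\operatorname{Re}\langle E\xi,\Pi\xi\rangle\ge Q(\xi)-\Lambda$, where $\Lambda=\sum_{c_k<0}|c_k|\,\|b_k\|\|b_0\|$.

For both filters $b_{j+2}=Vb_j$ with $\|V\|\le1$: take $V=V_2$ for PAPF and $V=V_1^2$ for relaxed KM. Write $a_j=\|b_j\|$. Then $a_k\le a_1$ for odd $k$ and $a_k\le a_0$ for even $k$. Also
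$$\sum_{l\ge1}\frac1{(6l+3)(6l+4)}\le\frac1{90}+\sum_{l\ge2}\frac1{36\,l(l+1)}=\frac1{40}.$$
It follows that
$$4\Lambda\le\frac{4\sqrt3}\pi\Big[\Big(\frac1{12}+\frac1{40}\Big)a_0a_1+\Big(\frac1{20}+\frac1{40}\Big)a_0^2\Big]\le0.24\,a_0a_1+0.17\,a_0^2.\tag{9}$$

Next, $(I-Ve^{2i\omega})\hat b=b_0+b_1e^{i\omega}$. The first two Taylor coefficients of $F$ satisfy $\operatorname{Re}F_0=5\sqrt3/12>0.72$ and $|F_1|^2=\frac{25}{36}+\frac56c_1+c_1^2<1.01^2$. By (8),
$$4Q(\xi)\ge\int B\,\|b_0+b_1e^{i\omega}\|^2\ge0.72\,(a_0^2+a_1^2)-1.01\,a_0a_1.\tag{10}$$
The right side of (10) minus that of (9) is $0.55a_0^2-1.25a_0a_1+0.72a_1^2$. This form is positive definite, because $1.25^2<4\cdot0.55\cdot0.72$. So $\Lambda\le(1-\epsilon)Q(\xi)$ for an absolute $\epsilon>0$. Lemmas 2 and 1 complete the proof. □

For Theorem 2, inequalities between operators are entrywise. Let $\bar W=\frac1d\sum_{j=0}^{d-1}W^j$. Let $\mathcal M$ be the cone of summable nonnegative combinations of the operators $U^sW^j\bar W$, with $s\in\mathbb Z$ and $j\ge0$. For $X\in\mathcal M$, write $|X|$ for the sum of its coefficients, which equals its row and column sums. The cone is closed under products, and its elements commute with $W$.

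**Lemma 3** (Kernel comparison). *For $X,Y\in\mathcal M$ there is $Z\in\mathcal M$ with $|Z|\le9|X||Y|$ such that $X^*Y\le Z$ at every entry $((n,k),(n',l))$ with $l\le k$.*

*Proof.* By linearity, and because $U$ commutes with $W$ and $W^*$, we may take $X=W^i\bar W$ and $Y=W^j\bar W$.

Row $(n,k)$ of $X^*$ is the law of the Markov chain $W^*$, started at $(n,k)$ and stopped at a uniform time in $[i,i+d)$. This chain increases $k$ by one at each step until, at some time in $[1,d]$, it jumps to $(n+h,1)$. The jump $h\ge1$ has law $(1-p_0)p_0^{h-1}$, independently of $k$ and of the jump time. Let $\mu_t$ be the law of the total change in the first coordinate $t$ steps after that jump. For every $k$, the law of this change at the stopping time is at most
$$\mu=\delta_0+\frac1d\sum_{t\ge0,\ i-d\le t<i+d}\mu_t,$$
a measure of mass at most $3$.

Now let $\xi\ge0$ be supported on nodes with second coordinate at most $k$. For any node $(n+s,k')$, the value $(Y\xi)^{n+s}_{k'}$ is the average of $\xi^{n+s}_{k-t}$ over $d$ distinct integers $t\in(j-d,j+2d)$, all with $k-t\le d$. Terms with $t<0$ vanish by the support assumption. The others equal $(U^sW^t\xi)^n_k$. So we may take
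$$Z=\sum_s\mu(s)\,U^s\,W^{\max(j-d,0)}(I+W^d+W^{2d})\bar W.\qquad\square$$

**Proof of Theorem 2.** Let $\varphi=\arcsin(L/2)$. If $\nu\varphi\ge\pi$, use the bilinear test with $K=2\sin(\pi/\nu)\le L$. Then $T^\nu=I$, so the filter equals $T^d$ and no nonzero orbit tends to the saddle point. Assume from now on that $\nu\varphi<\pi$.

*Step 1 (a small majorant).* Write $P(W)=I-\chi$. We have $|c_k|\le w_k:=\frac4\pi\min(\varphi^2,k^{-2})$, and $w_k$ is nonincreasing. Hence $-\Omega\le\chi\le\Omega$, where $\Omega=\sum_{l\ge0}d\,w_{ld}W^{ld}\bar W\in\mathcal M$. Comparing the sum with an integral and using $\varphi\le0.501L$,
$$|\Omega|\le\tfrac4\pi(d\varphi^2+2\varphi)\le\tfrac1{75}.$$

*Step 2 (constructing $\kappa$).* Set $\kappa_1=\Omega$. For $t\ge2$ set $\kappa_t=\Omega\kappa_{t-1}+2Z_t$, where $Z_t\in\mathcal M$ satisfies
$$\sum_{i+j=t}\kappa_i^*\kappa_j\le Z_t+Z_t^*,\qquad|Z_t|\le9\sum_{i+j=t}|\kappa_i||\kappa_j| .$$
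Such a $Z_t$ exists: Lemma 3 handles the entries with $l\le k$, and self-adjointness of the left side handles the rest.

The partial sums $s_t$ of the $|\kappa_t|$ obey $s_t\le(1+s_{t-1})/75+18s_{t-1}^2$. By induction, $s_t\le1/36$. So $\kappa=\sum\kappa_t$ and $Z=\sum Z_t$ lie in $\mathcal M$, and
$$\kappa=\Omega+\Omega\kappa+2Z,\qquad\kappa^*\kappa\le Z+Z^*,\qquad|\kappa|\le\tfrac1{36}.$$

*Step 3 (the multiplier).* Write $P(W)(I-\kappa)=I-\kappa'$, where $\kappa'=\kappa+\chi-\chi\kappa$. Step 2 gives $2Z\le\kappa'\le2\kappa$. For $\Pi=(I-\kappa')^*(I-\kappa)$ we obtain
$$I-\Pi=\kappa'^*+\kappa-\kappa'^*\kappa\ \ge\ 2Z^*+2Z-2\kappa^*\kappa\ \ge\ 0 .$$
The row and column sums of $\Pi$ equal $P(1)(1-|\kappa|)^2>0$, so $\Pi$ is a multiplier. Since $\kappa$ commutes with $W$, Lemma 2 gives
$$\operatorname{Re}\langle E\xi,\Pi\xi\rangle=Q\big((I-\kappa)\xi\big)\ge\delta(1-|\kappa|)^2\|\xi-W\xi\|^2 .$$
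Lemma 1 proves safety.

Finally, let $d\ge2000$. Any $L<2\sin(\pi/d)$ satisfies $L\le1/200$ and $dL^2\le4\pi^2/d\le1/50$, and every filter of degree at most $d$ has $\nu\le d$. Conversely, $\alpha I+(1-\alpha)T^d$ has period $d$, so it fails at level $2\sin(\pi/d)$ and at all higher levels. □

**Proof of Theorem 3.** Put $\lambda=1-\beta$, $\mu=1+\beta$, $\gamma=2+\beta$ and $L_*^2=4/(\lambda\mu)$. In the bilinear test with $K=L_*$, the map $T$ has the eigenvalue $-\mu/\lambda$, so $\mathsf R_\beta$ has the eigenvalue $-1$. This proves necessity.

For sufficiency take the multipliers
$$\Pi_x=I+\frac\mu2(I-U),\qquad\Pi_y=I+\frac\beta\lambda(I-U^{-1})+\frac{\mu^2}{2\lambda}(I-U).$$
Pass to Fourier symbols with $U=e^{i\omega}$, and put $s=\sin(\omega/2)$, $t=\cos(\omega/2)$ and $\Delta=\lambda^2t^2+\mu^2s^2$. Then
$$W=\frac{\lambda(t-is)}{\lambda t+i\mu s},\qquad\Pi_x=t^2+\gamma s^2-i\mu st,\qquad\lambda\Pi_y=\lambda t^2+\mu\gamma s^2-i(1+\beta^2)st .$$
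The left side of (2) is the integral of
$$B_x\|\hat x\|^2+B_y\|\hat y\|^2+\operatorname{Re}\big(M\langle K\hat x,\hat y\rangle\big),$$
where $B_x=\operatorname{Re}\big(\Pi_x\overline{(1-W)}\big)$, $B_y$ is defined likewise, and $M=\Pi_x-W\overline{\Pi_y}$. Substitution gives
$$B_x=\frac{2\mu s^2}{\Delta}(\beta t^2+\gamma s^2),\qquad B_y=\frac{2s^2}{\lambda\Delta}(\beta\lambda^2t^2+\gamma\mu^2s^2),\qquad M=\frac{2\mu s^2(i\gamma s-\beta t)}{\lambda t+i\mu s}.$$
Therefore
$$\lambda\mu B_xB_y-|M|^2=\frac{16\mu^2s^6t^2}{\Delta^2}\,(\beta^2+2\beta-1),$$
which is nonnegative for $\beta\ge\sqrt2-1$. Thus $L_*|M|\le2\sqrt{B_xB_y}$.

For $\|K\|\le L<L_*$, the integrand is then at least $(1-L/L_*)(B_x\|\hat x\|^2+B_y\|\hat y\|^2)$. Both $B_x$ and $B_y$ dominate a positive multiple of $|1-W|^2=4s^2/\Delta$, so (2) holds. □

**Proof of Proposition 3.** Work in $\mathbb C\cong\mathbb R^2$ and let $\zeta=e^{2\pi i/3}$. Let $f=g$ be the indicator of the triangle with vertices $1,\zeta,\zeta^2$, and let $K$ be multiplication by $Le^{5\pi i/6}$. The origin is an interior saddle point, and it is unique because $K$ is invertible. Near it, $T$ is linear with non-real eigenvalues of modulus one, so both filters have spectral radius less than $1$.

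Put $q_k=(\zeta^k,\zeta^k)$. Starting from $q_{-1}$, both projections are applied to $1+(L-\sqrt3)e^{i\pi/6}$. The normal cone at the vertex $1$ is $\{|\arg w|\le\pi/3\}$, which contains $e^{i\pi/6}$ in its interior. By rotational symmetry, for small $\epsilon>0$ the map $T$ sends the $\epsilon$-ball around each $q_k$ to the single point $q_{k+1}$.

If the weight is at most $\epsilon/(\sqrt6+\epsilon)$, then $\mathsf R_\beta$ maps this ball into the ball around $q_{k+1}$, and $\mathsf S_\alpha$ maps it into the ball around $q_{k+2}$. Orbits starting in these balls do not converge. □

**Proof of Corollary 1.** The map $I-T$ is piecewise affine. Robinson (1981) shows that a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Apply this to $(I-T)^{-1}$ at $0$. Since the trajectory is bounded, $\rho_n:=\operatorname{dist}(z^n,Z^\star)\le C'r_n$ for all $n$.

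Restarting (3) at time $n$ gives $\sum_{j\ge n}\rho_j^2\le C''\rho_n^2$, so these tail sums decay geometrically. The restarted bound also gives $\|z^n-\lim_jz^j\|\le(1+\sqrt C)\rho_n$. □
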